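# Random Features for Sparse Signals without Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features replace a stationary kernel with an inner product of finite-dimensional vectors. Chang, Sankaranarayanan, and Vijaya Kumar showed that, on sparse signals, the number of features needed for uniform approximation is linear in the sparsity and only logarithmic in the ambient dimension. In this paper, we give a short proof of their theorem, with explicit constants, that uses no nets, no chaining, and no optimization over an auxiliary parameter. Following an idea of Salem and Zygmund, we compare two estimates of the volume on which the approximation error is large. The proof applies unchanged to signals that are sparse in any dictionary. The same idea yields a guarantee for compressive random features.

## 1. Introduction

Random features [9] make kernel methods scalable by mapping each signal to a vector in $\mathbb{R}^M$, so that inner products approximate the kernel. For general data in $\mathbb{R}^d$, the guarantee in [9] requires $M$ to grow linearly with $d$. The main theorem of Chang et al. [4, Theorem 1] reduces this to roughly $k\log(d/k)$ for $k$-sparse data.

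At a single pair of signals, the approximation error is controlled by Hoeffding's inequality. The work lies in passing from one pair to all pairs. The usual method covers the data with a net of radius $r$, counts the points of the net, bounds separately the probability that the error varies too quickly between them, and minimizes the result over $r$.

We show that the data need not be discretized. If the error is large at one pair, then it is large throughout a small copy of the domain, obtained by shrinking the domain toward that pair. The relative volume of this copy is known exactly. On the other hand, Hoeffding's inequality says that the expected relative volume with large error is exponentially small. One application of the Cauchy–Schwarz inequality turns these two facts into the theorem.

**Contributions.** Our main contribution is a proof; we do not claim a new rate for sparse signals.

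- We prove Theorem 1 of [4] from Hoeffding's inequality and elementary facts, with explicit constants.
- The same proof covers sparsity in any dictionary, without the rotational invariance assumed in [4, Corollary 1].
- We derive the guarantee for compressive random features with Gaussian orthoprojectors, proving the required restricted isometry property by the same method.

## 2. Related work

**Notations.** A vector in $\mathbb{R}^d$ is $k$-sparse, for $1\le k\le d$, if it lies in one of the $\binom dk\le (ed/k)^k$ coordinate subspaces of dimension $k$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal X$ for a nonempty compact set of signals, and $D$ for its diameter. For a nonempty compact convex set $C$, the *relative volume* $\mu_C$ is the uniform probability measure on $C$, taken in its affine hull. If $C$ has dimension at most $n$, $\mathbf z\in C$, and $A\ge1$, then the shrunken copy $\mathbf z+(C-\mathbf z)/A$ lies in $C$ and

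$$
\mu_C\big(\mathbf z+(C-\mathbf z)/A\big)=A^{-\dim C}\ge A^{-n}. \tag{1}
$$

### 2.1. Random Fourier features

Let $K$ be a real, continuous, positive definite, stationary kernel with $K(\mathbf x,\mathbf x)=1$. By Bochner's theorem, $K(\mathbf x,\mathbf y)=E_p\cos(\boldsymbol\omega^\top(\mathbf x-\mathbf y))$ for a probability distribution $p$. As in [4], we assume that $\sigma_p^2=E_p\|\boldsymbol\omega\|^2$ is finite. The random features are

$$
\Phi(\mathbf x)=\sqrt{\tfrac2M}\,\big[\cos(\boldsymbol\omega_1^\top\mathbf x+b_1),\dots,\cos(\boldsymbol\omega_M^\top\mathbf x+b_M)\big]^\top, \tag{2}
$$

where $\boldsymbol\omega_i\sim p$, the $b_i$ are uniform on $[0,2\pi]$, and all are independent. (The phase is printed without an index in [4]. It must be drawn separately for each feature, as in [9], since otherwise $\|\Phi(\mathbf 0)\|^2=2\cos^2b$ for every $M$.)

The inner product $\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$ is the average of the $M$ independent terms

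$$
\begin{aligned}
g_i(\mathbf x,\mathbf y)&=2\cos(\boldsymbol\omega_i^\top\mathbf x+b_i)\cos(\boldsymbol\omega_i^\top\mathbf y+b_i)\\
&=\cos(\boldsymbol\omega_i^\top(\mathbf x-\mathbf y))+\cos(\boldsymbol\omega_i^\top(\mathbf x+\mathbf y)+2b_i),
\end{aligned}
$$

each with mean $K(\mathbf x,\mathbf y)$. We denote the error by

$$
F(\mathbf x,\mathbf y)=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle-K(\mathbf x,\mathbf y).
$$

We use Hoeffding's inequality [7] in the following form: an average of $M$ independent variables with values in $[-2,2]$ differs from its mean by more than $t$ with probability at most $2e^{-Mt^2/8}$.

### 2.2. Uniform approximation and volume arguments

The net argument for random features is due to Rahimi and Recht [9]. Sutherland and Schneider [14] refined it, and Chang et al. [4] applied it to each support of a sparse signal. Schellekens and Jacques [11] give a bound in terms of covering numbers that includes sparse signals and has a better dependence on the failure probability.

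Other approaches use heavier tools. Sriperumbudur and Szabó [13] remove a factor $\log(1/\epsilon)$ from the bound of [9] through McDiarmid's inequality, symmetrization, and Dudley's entropy integral. Dutta and Dutta [6] use chaining for Gaussian scale mixtures on low-dimensional sets. Altschuler and Parrilo [1] treat algebraic varieties, including sparse vectors, through polynomial approximation and norming sets. Among the earlier proofs we know, the net argument is the simplest.

The ideas we use come from other areas. Salem and Zygmund [10] bounded the maximum of a random trigonometric polynomial by observing that it stays large on an interval around its peak and then integrating a pointwise estimate; see also Kahane [8, Chapter 6]. Shrinking a convex set toward a distinguished point, as in (1), is the device used by Blum and Kalai [3] to analyze universal portfolios. We combine the two, and let the amount of shrinking depend on the sampled frequencies.

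## 3. Random features on sparse signals

The following theorem is an explicit form of [4, Theorem 1].

**Theorem 1.** *(Sparse signals) Let $\mathcal X\subset\mathbb R^d$ be compact, with diameter $D$, and consist of $k$-sparse vectors. For the features (2) and every $\epsilon>0$,*

$$
\mathbb P\Big(\sup_{\mathbf x,\mathbf y\in\mathcal X}|F(\mathbf x,\mathbf y)|>\epsilon\Big)
\le 2\exp\Big(-\frac{M\epsilon^2}{32}\Big)+62\,\frac{\sigma_pD}{\epsilon}\,\frac dk\,\exp\Big(-\frac{M\epsilon^2}{64k}\Big). \tag{3}
$$

*In particular, for $q\in(0,1]$ and $\Lambda=\dfrac{\sigma_pD}{q\epsilon}\dfrac dk$, this probability is at most $q$ whenever*

$$
M\ge\frac1{\epsilon^2}\max\Big\{64k\log(124\Lambda),\ 32\log\frac4q\Big\}. \tag{4}
$$

The complete proof opens the appendix.

The statement in [4] is that, given $\epsilon$ and $q$, there is a constant $c_1$ for which $M=c_1k\epsilon^{-2}\log\Lambda$ features suffice. This is meaningful when $\Lambda>1$, and (4) gives it in that whole range.

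- If $\Lambda\ge2$ and $\sigma_pDd/(\epsilon k)\ge1$, then $124\Lambda\le\Lambda^8$ and $4/q\le\Lambda^3$. Hence the absolute constant $c_1=512$ works.
- If only $\Lambda\ge2$ is assumed, then $c_1=\max\{512,\,32\log_2(4/q)\}$ works. For $1<\Lambda<2$, divide this value by $\log_2\Lambda$.

The dependence on $q$ in the second case cannot be avoided. The error $F(\mathbf x,\mathbf x)$ has a distribution that depends only on $M$, and it exceeds any $\epsilon<1$ with positive probability. So no fixed $M$ works as $q$ and $D$ tend to zero with $\Lambda$ fixed.

The proof uses only the number and dimension of the subspaces containing the data. This gives the following corollary.

**Corollary 1.** *Let $\Psi$ be any $n\times d$ matrix, and let $\mathcal X\subset\mathbb R^n$ be a compact set of vectors $\Psi\boldsymbol\alpha$ with $\boldsymbol\alpha$ $k$-sparse. Then Theorem 1 holds on $\mathcal X$ for every kernel on $\mathbb R^n$ as in Section 2.1, with $D=\operatorname{diam}(\mathcal X)$.*

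An orthonormal $\Psi$ gives [4, Corollary 1]. We can also take $\Psi$ to be a measurement matrix, as we do next.

## 4. Random features on compressive measurements

Compressive random features [4] are the features $\Phi(\mathcal P\mathbf x)$ of a low-dimensional projection of the signal. We take $\mathcal P$ to be a Gaussian orthoprojector, that is, $\sqrt{d/m}$ times the matrix obtained by orthonormalizing $m$ independent standard Gaussian rows in $\mathbb R^d$. The error never exceeds $3$, so we may assume $\epsilon<3$.

**Theorem 2.** *(Compressive measurements) Let $\mathcal X$ be as in Theorem 1, and let $K(\mathbf x,\mathbf y)=f(\|\mathbf x-\mathbf y\|)$ be a kernel on $\mathbb R^d$ as in Section 2.1. Let $\mathcal P$ be an $m\times d$ Gaussian orthoprojector. Independently, let $\Phi$ be the features (2) of the same kernel restricted to $\mathbb R^m$, with second moment $\sigma_p^2$. Let $\epsilon\in(0,3)$, $q\in(0,1]$, and $\Lambda=\sigma_pDd/(q\epsilon k)$. If*

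$$
\frac{1152}{\epsilon^2}\Big(2k\log\frac{8ed}{k}+\log\frac4q\Big)\le m\le d \tag{5}
$$

*and*

$$
M\ge\frac1{\epsilon^2}\max\Big\{256k\log(992\Lambda),\ 128\log\frac8q\Big\}, \tag{6}
$$

*then*

$$
\mathbb P\Big(\sup_{\mathbf x,\mathbf y\in\mathcal X}\big|\langle\Phi(\mathcal P\mathbf x),\Phi(\mathcal P\mathbf y)\rangle-K(\mathbf x,\mathbf y)\big|>\epsilon\Big)\le q.
$$

Since $D\le2\max_{\mathbf x\in\mathcal X}\|\mathbf x\|$, this gives [4, Theorem 2] for Gaussian orthoprojectors, with the leading factor $m$ in the number of features reduced to $k$. Condition (5) involves neither the kernel nor the diameter.

The only property of $\mathcal P$ that we use is concentration at a fixed vector, inequality (8) below. This is the hypothesis of [2], on which [4] relies. Any random matrix satisfying (8) with another constant in the exponent is covered after changing the constant in (5). Orthonormalized Bernoulli rows are also mentioned in [4]; we do not verify (8) for that variant.

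## 5. Conclusion and discussion

We have shown that the guarantee for random features on sparse signals follows from a pointwise tail bound and the scaling of volume. The same argument handles dictionaries and compressive measurements.

**Comparison to the net argument.** Both proofs use Hoeffding's inequality, a Lipschitz bound, and the number of supports. They differ in the remaining steps.

| Net argument [4, 9, 14] | This paper |
|---|---|
| Construct a net and invoke a bound on its size | Scaling of volume, (1) |
| Take a union bound over the net | Fubini's theorem |
| Introduce a radius, bound the tail of the Lipschitz constant, minimize over the radius, and estimate the minimum | One use of Cauchy–Schwarz |

The standard bound on the size of a net is itself proved by forming a maximal packing and comparing volumes. We apply the volume comparison directly to the error, so the packing and the net are no longer needed.

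The proof in [4] also inherits two steps from [9] that were identified as incorrect in [13, footnote 3]. It treats $F$ as a function of $\mathbf x-\mathbf y$, and it treats the maximizer of $\|\nabla F\|$ as nonrandom. Our proof needs neither step. It works with pairs $(\mathbf x,\mathbf y)$, as in [14], and bounds the Lipschitz constant by the triangle inequality.

## A. Proofs

**Proof of Theorem 1.** Each $g_i$ takes values in $[-2,2]$, so at every fixed pair Hoeffding's inequality gives

$$
\mathbb P(|F(\mathbf x,\mathbf y)|>\epsilon/2)\le\eta:=2e^{-M\epsilon^2/32}.
$$

Each $g_i$ is also $2\|\boldsymbol\omega_i\|$-Lipschitz in each argument, so $K=Eg_i$ is $2\sigma_p$-Lipschitz in each argument. Hence $F$ is $L$-Lipschitz in each argument, where

$$
L=2\sigma_p+\frac2M\sum_{i=1}^M\|\boldsymbol\omega_i\|,\qquad (EL^2)^{1/2}\le4\sigma_p .
$$

Put $A=4LD/\epsilon$, and fix a pair $\mathbf z_0\in\mathcal X\times\mathcal X$.

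*The error is large on little volume.* For each $k$-dimensional coordinate subspace $S$ that meets $\mathcal X$, the convex hull of $\mathcal X\cap S$ has dimension at most $k$ and diameter at most $D$. Call a product of two such hulls a *cell*. The cells cover $\mathcal X\times\mathcal X$, and there are at most $(ed/k)^{2k}$ of them. By Fubini's theorem,

$$
V:=\sum_{\text{cells }C}\mu_C\{|F|>\epsilon/2\}
\qquad\text{satisfies}\qquad
EV\le(ed/k)^{2k}\,\eta .
$$

*One bad pair forces volume.* Suppose that $|F(\mathbf z)|>\epsilon$ for some $\mathbf z\in\mathcal X\times\mathcal X$. If $A\le1$, then $|F(\mathbf z_0)|>\epsilon-2LD\ge\epsilon/2$, an event of probability at most $\eta$. If $A>1$, shrink a cell containing $\mathbf z$ toward $\mathbf z$ by the factor $A$. On the shrunken copy, $|F|>\epsilon-2LD/A=\epsilon/2$. By (1), $V\ge A^{-2k}$, that is, $AV^{1/(2k)}\ge1$.

Therefore, by the inequalities of Markov, Cauchy–Schwarz, and Jensen,

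$$
\begin{aligned}
\mathbb P\Big(\sup_{\mathcal X\times\mathcal X}|F|>\epsilon\Big)
&\le\eta+E\big[AV^{1/(2k)}\big]\\
&\le\eta+(EA^2)^{1/2}(EV)^{1/(2k)}
\le\eta+\frac{16\sigma_pD}{\epsilon}\,\frac{ed}{k}\,\eta^{1/(2k)} .
\end{aligned}\tag{7}
$$

Since $16e\sqrt2<62$, this is (3). Under (4), each term of (3) is at most $q/2$. □

**Proof of Corollary 1.** In the proof above, replace each coordinate subspace $S$ with $\Psi S$, which has dimension at most $k$. □

For Theorem 2, we first show by shrinking that $\mathcal P$ nearly preserves distances between sparse vectors. This is the restricted isometry property, proved with nets in [2]. We then show that a small relative change in distance has little effect on the kernel, and finish with Corollary 1.

**Proof of Theorem 2.** Let $Q(\mathbf v)=\|\mathcal P\mathbf v\|^2-\|\mathbf v\|^2$ and $\delta=\epsilon/6<1/2$.

*One vector.* We start with the standard estimate (cf. [5])

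$$
\mathbb P(|Q(\mathbf v)|>t)\le2e^{-mt^2/8}\qquad(\|\mathbf v\|\le1,\ 0<t\le1). \tag{8}
$$

To verify it, we may take $\|\mathbf v\|=1$. Let $\boldsymbol\gamma$ be standard Gaussian in $\mathbb R^d$, and let $\boldsymbol\theta=\boldsymbol\gamma/\|\boldsymbol\gamma\|$, which is independent of $\|\boldsymbol\gamma\|$. The row space of $\mathcal P$ is uniformly distributed, so $m\|\mathcal P\mathbf v\|^2$ has the distribution of

$$
d\sum_{j\le m}\theta_j^2=E\Big[\sum_{j\le m}\gamma_j^2\,\Big|\,\boldsymbol\theta\Big].
$$

For $|\lambda|\le1/4$, Jensen's inequality now gives

$$
Ee^{\lambda mQ(\mathbf v)}\le\big(e^{-\lambda}/\sqrt{1-2\lambda}\big)^m\le e^{2m\lambda^2}.
$$

Markov's inequality with $\lambda=\pm t/4$ proves (8).

*All sparse vectors.* Consider the unit balls $B$ of the spaces $S+S'$, where $S$ and $S'$ are $k$-dimensional coordinate subspaces. Let $Z$ be the maximum of $|Q|$ over all these balls, attained at a point $\mathbf v$ of a ball $B_0$. On the span of $B_0$, the quadratic form $Q$ is represented by a symmetric operator $T$ of norm $Z$. So, for $\mathbf u\in B_0$,

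$$
|Q(\mathbf u)-Q(\mathbf v)|=|(\mathbf u-\mathbf v)^\top T(\mathbf u+\mathbf v)|\le2Z\|\mathbf u-\mathbf v\|.
$$

Shrink $B_0$ toward $\mathbf v$ by the factor $8$. On the copy, $\|\mathbf u-\mathbf v\|\le1/4$, and hence $|Q|\ge Z/2$. By (1), the event $Z>\delta$ implies $\sum_B\mu_B\{|Q|>\delta/2\}\ge8^{-2k}$. Markov's inequality, Fubini's theorem, (8), and (5) give

$$
\mathbb P(Z>\delta)\le(8ed/k)^{2k}\cdot2e^{-m\epsilon^2/1152}\le q/2. \tag{9}
$$

*The kernel.* By (5), $d\ge3$. Restricting the kernel to $\mathbb R^3$ gives a random vector $\boldsymbol\xi\in\mathbb R^3$ with $f(t)=E\cos(t\,\boldsymbol\xi^\top\mathbf u)$ for every unit vector $\mathbf u\in\mathbb R^3$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Averaging over $\mathbf u$ therefore gives the classical representation [12]

$$
f(t)=E\operatorname{sinc}(t\|\boldsymbol\xi\|),\qquad \operatorname{sinc}a=\frac{\sin a}{a},\quad\operatorname{sinc}0=1.
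$$

For $\rho\ge0$, the derivative of $s\mapsto\operatorname{sinc}(\rho e^s)$ is $\cos(\rho e^s)-\operatorname{sinc}(\rho e^s)$, which has absolute value at most $2$. Thus

$$
|f(t')-f(t)|\le2\,|\log(t'/t)|\qquad(t,t'>0). \tag{10}
$$

*The features.* Fix $\mathcal P$ with $Z\le\delta$. For distinct $\mathbf x,\mathbf y\in\mathcal X$, the ratio $\|\mathcal P\mathbf x-\mathcal P\mathbf y\|/\|\mathbf x-\mathbf y\|$ lies in $[\sqrt{1-\delta},\sqrt{1+\delta}]\subset[e^{-\delta},e^{\delta}]$. Hence $\operatorname{diam}(\mathcal P\mathcal X)\le2D$ and, by (10),

$$
\sup_{\mathbf x,\mathbf y\in\mathcal X}\big|f(\|\mathcal P\mathbf x-\mathcal P\mathbf y\|)-K(\mathbf x,\mathbf y)\big|\le2\delta<\epsilon/2 .
$$

Apply Corollary 1 to $\mathcal P\mathcal X$, with $\Psi=\mathcal P$, accuracy $\epsilon/2$, and failure probability $q/2$. This replaces $\Lambda$ by at most $8\Lambda$, so (6) supplies condition (4). With conditional probability at least $1-q/2$,

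$$
\sup_{\mathbf x,\mathbf y\in\mathcal X}\big|\langle\Phi(\mathcal P\mathbf x),\Phi(\mathcal P\mathbf y)\rangle-f(\|\mathcal P\mathbf x-\mathcal P\mathbf y\|)\big|\le\epsilon/2 .
$$

The triangle inequality and (9) complete the proof. □
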